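# Kemeny's rule in smooth monotone preference models: sorting or NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the worst-case complexity of Kemeny's rule in parametric models of pairwise preferences. The models are assumed to be twice continuously differentiable and efficiently computable, with a quality parameter that strictly helps a candidate and can offset any other difference. In every such model, either the majorities follow a utility function and a consensus is found by sorting, or there is a Condorcet cycle and the winner problem is $\Theta_2^p$-hard. In the second case it is also NP-hard to come within $n^{2-\varepsilon}$ of the optimal cost on $n$ candidates, for both Kemeny's and Slater's rules. For instance, a mixture of two Plackett–Luce populations with fixed rational weights is solved by sorting when the weights are equal, and is hard otherwise. The proof shows that all the models with a cycle contain, after magnification, the same elementary model.

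## 1 Introduction

A Kemeny consensus of a distribution on the rankings of $n$ candidates is a ranking at minimal mean Kendall's tau distance from it. Computing one is NP-hard [2], and deciding whether a candidate can come first is complete for $\Theta_2^p$, the class of problems solved in polynomial time with parallel queries to NP [9]. The difficulty comes from pairwise inconsistencies. The majority margins split into a Borda component and a Condorcet component (see [15] or [10]), and the Borda Count is optimal when the second vanishes. Sibony [18] made this quantitative by bounding the excess cost of the Borda Count with a norm of the Condorcet component. Zwicker [21] identified the same component as the source of intractability for a large family of rules.

Inconsistencies are thus necessary for hardness, and one would like to know when they are sufficient. In applications the margins are usually described by a model with a few parameters per candidate, such as a random utility model, a mixture of populations or a multidimensional rating. Many of these models have Condorcet cycles, but weak and highly structured ones. One could hope to handle them by some correction of the Borda Count.

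Known hardness results do not settle this question. They cover four voters [6] and, more recently, three voters (see [14] and [13]), with a classification by the minimal support of the majorities in [13]. They also cover planar Euclidean elections [7] and semi-random elections [20]. In all of them the reduction designs the voters. In a parametric model the comparison law is fixed, and only the candidates can be chosen.

We show that a single Condorcet cycle is always sufficient (theorem 2), provided that the model is *regular*: smooth, efficiently computable, and equipped with a quality parameter (definition 1). A regular model without a cycle is solved by sorting. In a regular model with a cycle, the winner problem is $\Theta_2^p$-hard, and achieving an excess cost of $n^{2-\varepsilon}$ is NP-hard for every $\varepsilon>0$. The exponent is optimal, since an excess cost of $\varepsilon n^2$ is achievable in polynomial time for arbitrary margins [11]. The same alternative between sorting and hardness of approximation holds for Slater's rule.

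The proof has a geometric part and a combinatorial part. Section 3 shows that a cycle forces the model to contain, at small scale, all the elections of a simple kind that we call two-camp elections. Section 4 shows that these elections are hard.

## 2 Notations and preliminary results

A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the position of candidate $i$. For a skew-symmetric matrix $M$ we set

$$\mathcal R_M(\sigma)=\sum_{\sigma(i)>\sigma(j)}M_{ij}^+,\qquad\text{where } x^+=\max(x,0).$$

If $M_{ij}=2\,\mathbb P(i\text{ is ranked before }j)-1$ for a random ranking, the mean Kendall's tau distance from $\sigma$ to that ranking is $\sum_{i<j}(1-|M_{ij}|)/2+\mathcal R_M(\sigma)$. The minimizers of $\mathcal R_M$ are therefore the *Kemeny consensuses*, and their first candidates are the *Kemeny winners*. The *excess cost* of $\sigma$ is $\mathcal R_M(\sigma)-\min\mathcal R_M$. Slater's rule is obtained by replacing $M$ with its entrywise sign, with $\operatorname{sign}0=0$. We say that $i$ *beats* $j$ if $M_{ij}>0$. For two matrices $M,M'$ one has

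$$|\mathcal R_M(\sigma)-\mathcal R_{M'}(\sigma)|\le \frac{n^2}{2}\max_{i,j}|M_{ij}-M'_{ij}|.\tag{1}$$

**Definition 1** (Regular model)**.** Let $X\subset\mathbb R^r$ be nonempty, open and convex, and let $\Theta=\mathbb R\times X$. A point $\theta=(s,x)$ describes a candidate with quality $s$ and attributes $x$. A *regular model* is a $C^2$ function $f:\Theta\times\Theta\to[-1,1]$ with $f(\theta,\theta')=-f(\theta',\theta)$ such that:

- **(A1)** $\partial_s f((s,x),\theta')>0$ everywhere;
- **(A2)** for all $x$ and $\theta'$, there is an $s$ with $f((s,x),\theta')=0$;
- **(A3)** on each compact set, $f$ can be evaluated at rational points within any error $\eta>0$, in time polynomial in $1/\eta$ and the length of the input.

The model is fixed. An *instance* is a list of rational points $\theta_1,\dots,\theta_n\in\Theta$, possibly with repetitions, and its margins are $M_{ij}=f(\theta_i,\theta_j)$. A *Condorcet cycle* is a triple of points of $\Theta$ each of which beats the next, cyclically.

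Our reductions use weighted candidates. For positive integer weights $w_i$, let

$$\mathcal R_{M,w}(\pi)=\sum_{\pi(i)>\pi(j)}w_iw_jM_{ij}^+ .$$

Let $M^w$ be the matrix obtained by replacing each $i$ with $w_i$ copies, with zero margins between copies of the same candidate. The next lemma is standard (compare [4]).

**Lemma 1.** *The functions $\mathcal R_{M,w}$ and $\mathcal R_{M^w}$ have the same minimum. A copy of $i$ is a Kemeny winner of $M^w$ if and only if $i$ is first in a minimizer of $\mathcal R_{M,w}$. If $M$ is rational, any ranking $\sigma$ of the copies can be turned in polynomial time into a ranking $\pi$ with $\mathcal R_{M,w}(\pi)\le\mathcal R_{M^w}(\sigma)$.*

*Proof.* Ranking the copies in consecutive blocks according to $\pi$, in any order inside the blocks, costs $\mathcal R_{M,w}(\pi)$. Conversely, given $\sigma$, keep one copy of each candidate, uniformly and independently. The induced ranking $\pi$ satisfies $\mathbb E\,\mathcal R_{M,w}(\pi)=\mathcal R_{M^w}(\sigma)$, so the minima agree. If $\sigma$ is optimal then every outcome $\pi$ is optimal, including those that keep the first element of $\sigma$. The last claim follows by the method of conditional expectations. □

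## 3 Local structure of pairwise inconsistencies

In this section $f$ is a regular model. A *tie* is a pair $(\theta,\theta')$ with $f(\theta,\theta')=0$. By (A1) and (A2), the points tied with $\theta$ form the graph $\{(\phi_\theta(y),y)\mid y\in X\}$ of a function $\phi_\theta$. By the implicit function theorem, $\phi_\theta(y)$ is $C^2$ in $(\theta,y)$. For $\theta=(s,x)$ we have $\phi_\theta(x)=s$, and we define the $C^1$ slope field

$$\kappa(\theta)=\nabla\phi_\theta(x).$$

The relation between transitivity and the integrability of such a field is a classical theme of consumer theory (see [16] and [17]). We need a more precise statement, in which a defect is visible at both ends of the same tie.

**Definition 2.** A tie between $\theta=(s,x)$ and $\theta'$ is *oblique at $\theta$* if $\nabla\phi_{\theta'}(x)\ne\kappa(\theta)$. It is *transversal* if it is oblique at both $\theta$ and $\theta'$.

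Let $\nabla_1 f$ denote the gradient in the first argument. At a tie, $\nabla_1f(\theta,\theta')$ is a positive multiple of $(1,-\nabla\phi_{\theta'}(x))$. The tie is therefore oblique at $\theta$ exactly when $\nabla_1f(\theta,\theta)$ and $\nabla_1f(\theta,\theta')$ are linearly independent.

**Theorem 1.** *If a regular model $f$ has no transversal tie, then there is a function $u:\Theta\to\mathbb R$ such that $\operatorname{sign}f(\theta,\theta')=\operatorname{sign}(u(\theta)-u(\theta'))$ for all $\theta,\theta'$.*

*Proof.* On an open convex set $V\subset X$, consider the equation

$$\nabla\psi(y)=\kappa(\psi(y),y).\tag{2}$$

Two solutions that agree at one point agree on $V$. Indeed, along each segment from that point they solve the same ordinary differential equation with a $C^1$ right-hand side.

We first show that no tie is oblique, even at one end. Fix $\theta_0=(s_0,x_0)$. For $y\in X$, let $\theta_y=(\phi_{\theta_0}(y),y)$ be the point with attributes $y$ that is tied with $\theta_0$, and put

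$$D(y)=\nabla\phi_{\theta_y}(x_0)-\kappa(\theta_0).$$

The function $D$ is continuous and $D(x_0)=0$. We claim that $D$ is constant near every point $z$ with $D(z)\neq0$.

By continuity, there are a neighborhood $\mathcal U$ of $\theta_0$ and a ball $V$ around $z$ such that the tie between $\theta$ and $(\phi_\theta(y),y)$ is oblique at $\theta$ for all $\theta\in\mathcal U$ and $y\in V$. None of these ties is transversal, so none is oblique at its other end. This says that $\phi_\theta$ solves (2) on $V$ for every $\theta\in\mathcal U$.

Now take $\theta=(\phi_{\theta_z}(x),x)$ with $x$ close enough to $x_0$ that $\theta\in\mathcal U$. Both $\theta$ and $\theta_0$ are tied with $\theta_z$, so $\phi_\theta(z)=\phi_{\theta_0}(z)$. By uniqueness, $\phi_\theta=\phi_{\theta_0}$ on $V$. Hence $\theta$ is tied with $\theta_y$ for every $y\in V$, that is, $\phi_{\theta_y}(x)=\phi_{\theta_z}(x)$. Differentiating at $x=x_0$ gives $D(y)=D(z)$, which proves the claim.

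If $D(z)\ne0$ for some $z$, the set $\{y\mid D(y)=D(z)\}$ is thus open, closed and nonempty, and it misses $x_0$. This contradicts the connectedness of $X$. So $D=0$, and since $\theta_0$ was arbitrary, no tie is oblique.

It follows that every $\phi_\theta$ solves (2) on all of $X$. Two of these functions are therefore equal everywhere or nowhere, and their difference has constant sign. Fix $x_*\in X$ and set $u(\theta)=\phi_\theta(x_*)$. For $\theta=(s,x)$, (A1) gives

$$\operatorname{sign}f(\theta,\theta')=\operatorname{sign}(s-\phi_{\theta'}(x))=\operatorname{sign}(\phi_\theta(x)-\phi_{\theta'}(x))=\operatorname{sign}(u(\theta)-u(\theta')).\qquad\square$$

Near a transversal tie, every model looks like the following one.

**Definition 3** (Two-camp election)**.** In a *two-camp election*, each candidate $i$ belongs to a camp, $P$ or $Q$, and has an *inner score* $\ell(i)$ and an *outer score* $m(i)$. The margins are

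$$g(i,j)=\begin{cases}\ell(i)-\ell(j)&\text{if $i$ and $j$ are in the same camp,}\\ m(i)-m(j)&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Suppose that $f$ has a transversal tie. Given a two-camp election with rational scores bounded in absolute value by $\Lambda\ge1$, and a rational $\eta\in(0,1)$, one can compute rational points $\theta_i\in\Theta$ and a rational $\delta\in(0,1)$ such that $1/\delta=O(\Lambda^2/\eta)$ and*

$$\left|f(\theta_i,\theta_j)/\delta-g(i,j)\right|\le\eta\qquad\text{for all }i,j.$$

*The running time is polynomial in $\Lambda$, $1/\eta$ and the length of the input.*

*Proof.* Let $(\theta_P,\theta_Q)$ be a transversal tie. The vectors $\nabla_1f(\theta_P,\theta_P)$ and $\nabla_1f(\theta_P,\theta_Q)$ are independent. Let $(A_P,B_P)$ be the dual basis in the plane that they span. Define $(A_Q,B_Q)$ in the same way from $\nabla_1f(\theta_Q,\theta_Q)$ and $\nabla_1f(\theta_Q,\theta_P)$. Place a candidate $i$ of camp $c$ at

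$$\theta_i=\theta_c+\delta\,\big(\ell(i)A_c+m(i)B_c\big).$$

The function $f$ vanishes on $\{\theta_P,\theta_Q\}^2$, and its gradient in the second argument at $(\theta,\theta')$ is $-\nabla_1f(\theta',\theta)$. Taylor's formula thus gives

$$f(\theta_i,\theta_j)=\delta g(i,j)+O(\delta^2\Lambda^2).$$

This remains true if each $\theta_i$ is moved by at most $\delta^2$. It suffices to take for $\delta$ a small constant multiple of $\eta/\Lambda^2$.

It remains to compute the points within $\delta^2$. Transversality is an open condition among ties, so we may assume that $\theta_P$ and the attributes of $\theta_Q$ are rational. The quality of $\theta_Q$ lies in a fixed interval on which $\partial_sf$ is bounded away from zero. By (A3), a grid search finds it within any error $\zeta$ in time polynomial in $1/\zeta$. The gradients are then approximated by finite differences, and the dual bases are smooth rational functions of them. □

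*Remark 1.* Put $\epsilon_i=\pm1$ according to the camp, $s_i=(\ell(i)+m(i))/2$ and $a_i=\epsilon_i(\ell(i)-m(i))/2$. Then $g(i,j)=(s_i-s_j)+(a_i\epsilon_j-a_j\epsilon_i)$. The first term is of Borda type, so the Condorcet component of a two-camp election, seen as a matrix of margins, has rank at most two.

## 4 Consensus ranking in two-camp elections

A *two-page graph* has vertex set $\{1,\dots,L\}$ and an edge set $E=E_P\sqcup E_Q$ in which neither part contains two crossing edges, that is, edges $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$. We denote by $\tau$ the minimal size of a vertex cover.

**Lemma 2.** *For two-page graphs, computing $\tau$ is NP-hard, and deciding whether vertex $1$ belongs to some minimum vertex cover is $\Theta_2^p$-hard.*

*Proof.* Both statements hold for general graphs, the second by [9] (the problem Vertex Cover Member). By [8], replacing each of the $c$ crossings of a plane drawing with a fixed gadget gives a planar graph and increases $\tau$ by exactly $13c$. By [5], a planar graph can be drawn in polynomial time without crossings, with its vertices on a line and each edge crossing that line at most once.

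Replace each point where an edge crosses the line with two new consecutive vertices joined by an edge. This subdivides the edge twice, which increases $\tau$ by exactly one. The result is a two-page graph, whose pages are the two sides of the line.

A vertex belongs to some minimum cover if and only if attaching a pendant edge to it leaves $\tau$ unchanged. A pendant edge can be drawn without any crossing, so the transformations above increase $\tau$ by the same amount with or without it. They therefore preserve the answer for the marked vertex. A cyclic renumbering, which creates no crossing, makes that vertex the first. □

The next two reductions use heavy candidates to fix the outline of the ranking and light candidates to test the edges, as in [4] and [13]. The difficulty is that each candidate has only two scores, so the margins cannot be set independently.

**Proposition 2.** *From a two-page graph one can build in polynomial time a weighted two-camp election, with polynomially bounded scores and weights and a marked candidate $p_1$, such that every ranking $\pi$ with $\mathcal R_{g,w}(\pi)\le\min\mathcal R_{g,w}+1$ has the following properties.*

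1. *A minimum vertex cover can be read from $\pi$ in polynomial time.*
2. *The candidate $p_1$ is first in $\pi$ if and only if vertex $1$ belongs to some minimum vertex cover.*

*Proof.* **Lifting the pages.** For $e=\{i,j\}$ let $\chi_e(t)=(t-i)(t-j)$. For $c\in\{P,Q\}$ let

$$h_c(t)=-\sum_{e\in E_c}|\chi_e(t)|,\qquad \Delta_c(t)=h_c(t+1)-h_c(t).$$

Fix $e=\{i,j\}\in E_c$. Another edge $e'\in E_c$ does not cross $e$, so $\chi_{e'}(i)\chi_{e'}(j)\ge0$. One of the polynomials $\pm\chi_{e'}$ thus equals $|\chi_{e'}|$ at both $i$ and $j$. Let $\psi_e$ be the sum of these polynomials over $e'\in E_c\setminus\{e\}$. Then $h_c+\psi_e\le-|\chi_e|$, and

$$h_c(t)+\psi_e(t)=0\ \text{ for }t\in e,\qquad h_c(t)+\psi_e(t)\le-1\ \text{ for all other integers }t.\tag{3}$$

Put $v_t=L+1-t$. As $\psi_e$ has degree at most two, there are integers $\alpha_e,\beta_e$ such that $\psi_e(t+1)-\psi_e(t)=\alpha_e+\beta_ev_t$ for all $t$.

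**The election.** Give the vertices the prices $\lambda_1=1/(4L)$ and $\lambda_t=1/(2L)$ for $t>1$. A cover of least price is a minimum cover, and it contains vertex $1$ if and only if some minimum cover does. Let $\lambda^*\le1/2$ be this least price. For integers $K,R\ge1$ chosen below, the candidates are the following, where $1\le t\le L$.

| candidate | camp | weight | inner score $\ell$ | outer score $m$ |
|---|---|---|---|---|
| $p_1$ | $P$ | $R$ | $K(L+1)$ | $-1$ |
| $p_t,\ t>1$ | $P$ | $R$ | $v_{t-1}(K-m(q_{t-1}))+\Delta_P(t-1)$ | $-t$ |
| $q_t$ | $Q$ | $Rv_t$ | $(t+1-K+\Delta_Q(t))/v_t$ | $-t+\lambda_t/(Rv_t)$ |
| $z_e,\ e\in E_P$ | $P$ | $1$ | $-\alpha_e$ | $K-\beta_e$ |
| $z_e,\ e\in E_Q$ | $Q$ | $1$ | $-\beta_e$ | $-K-\alpha_e$ |

Substitution shows that for $e\in E_c$ and $t<L$,

$$v_t\,g(q_t,z_e)+g(p_{t+1},z_e)=\Delta_c(t)+\alpha_e+\beta_ev_t.\tag{4}$$

Up to errors bounded by a polynomial in $L$, uniformly in $K$ and $R$, we have

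$$\ell(p_t)=K(v_t+1),\qquad \ell(q_t)=-K/v_t,\qquad g(p_t,z_e)\ge K,\qquad v_t\,g(q_t,z_e)\le-K.$$

We can therefore fix $K$, polynomial in $L$, so that the following hold for all $R$:

- (a) for $t<t'$, each of $p_t,q_t$ beats each of $p_{t'},q_{t'}$ by a margin of at least $1/2$;
- (b) $g(p_t,z_e)\ge1$ and $v_t\,g(q_t,z_e)\le-1$ for all $t$ and $e$.

For candidates of different camps, (a) is immediate from the outer scores.

**The cost of a ranking.** Call the $p_t$ and $q_t$ *heavy*. For a set $S$ of heavy candidates let

$$G_e(S)=\frac1R\sum_{b\in S}w_b\,g(b,z_e).$$

If $S$ is the set of heavy candidates ranked before $z_e$, the pairs formed by $z_e$ and a heavy candidate cost $\sum_bw_b\,g(b,z_e)^+-RG_e(S)$ in total. The first term, a sum over all heavy $b$, does not depend on the ranking.

Let $S_t=\{p_1,q_1,\dots,p_{t-1},q_{t-1},p_t\}$. By (4), there is a constant $\gamma_e$ such that

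$$G_e(S_t)=\gamma_e+h_c(t)+\psi_e(t)\qquad\text{for }e\in E_c\text{ and }1\le t\le L.\tag{5}$$

Choose an integer $\Gamma$, polynomial in $L$ and independent of $R$, that bounds both $\sum_e\max_S|G_e(S)|$ and $\sum_{e,e'}|g(z_e,z_{e'})|$. Set $R=8L(\Gamma+1)$. Writing $S^e$ for the set of heavy candidates before $z_e$ in $\pi$, we obtain

$$\mathcal R_{g,w}(\pi)=C+\mathcal H(\pi)+R\sum_e\big(\gamma_e-G_e(S^e)\big)+\rho(\pi),\qquad 0\le\rho(\pi)\le\Gamma.\tag{6}$$

Here $C$ is a constant, $\mathcal H$ is the cost of the pairs of heavy candidates, and $\rho$ is the cost of the pairs of edge candidates.

Call $\pi$ *orderly* if $p_t,q_t$ precede $p_{t'},q_{t'}$ whenever $t<t'$. For such a ranking let $U=\{t\mid p_t\text{ precedes }q_t\}$. Since $q_t$ beats $p_t$ by $\lambda_t/(Rv_t)$, we have $\mathcal H(\pi)=R\lambda(U)$, where $\lambda(U)$ is the price of $U$.

In an orderly ranking, each $S^e$ is either some $S_t$ with $t\in U$, or is obtained from some $S_t$ by removing $p_t$, adding $q_t$, or both. By (b), each of these operations lowers $G_e$ by at least $1$. With (3) and (5), it follows that $\gamma_e-G_e(S^e)=0$ if $S^e=S_t$ for some $t\in e\cap U$, and that $\gamma_e-G_e(S^e)\ge1$ otherwise.

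**Nearly optimal rankings.** Take for $U$ a cover of least price, and put each $z_e$ between $p_t$ and $q_t$ for some $t\in e\cap U$. This shows that

$$\min\mathcal R_{g,w}+1\le C+R\lambda^*+\Gamma+1=C+R\Big(\lambda^*+\frac1{8L}\Big).$$

By (a) and (6), a ranking that is not orderly costs at least $C+R^2/2-2R\Gamma\ge C+R$. So a ranking $\pi$ within $1$ of the optimum is orderly, all its terms $\gamma_e-G_e(S^e)$ vanish, and $\lambda(U)\le\lambda^*+1/(8L)$. Thus $U$ is a cover, and it has least price because prices are multiples of $1/(4L)$.

Finally, no $z_e$ is first, since $S^e$ is one of the nonempty sets $S_t$. Hence $p_1$ is first if and only if $1\in U$. □

Slater's rule sees only the signs of the margins, so it requires a different construction.

**Proposition 3.** *From a two-page graph one can build in polynomial time a weighted two-camp election, with polynomially bounded scores and weights and with $|g(i,j)|\ge1/4$ for $i\neq j$, such that $\tau$ can be computed in polynomial time from any ranking within $1$ of the minimum of $\mathcal R_{\operatorname{sign}g,\,w}$.*

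*Proof.* **Sites.** For $i=1,\dots,L$ in turn, list the following *sites*:

$$a_i,\quad\text{one port for each edge of $E_P$ at $i$},\quad b_i,\quad a_i',\quad\text{one port for each edge of $E_Q$ at $i$},\quad b_i'.$$

In each group of ports, put first the edges going left, from shortest to longest, and then the edges going right, from longest to shortest. Identify the sites with their positions $1,2,\dots$ in the whole list. Each edge $e$ has two ports $t_e<t'_e$. Within one page, the intervals $[t_e,t_e']$ are nested or disjoint.

For a large integer $R$, define heights by

$$H(a_i)=H(a_i')=R^2,\qquad H(b_i)=-R^2,\qquad H(b_i')=-R^2+1,$$

and $H(t_e)=H(t_e')=\pm(1+t_e'-t_e)R^2$, with the sign $-$ for $e\in E_P$ and $+$ for $e\in E_Q$. Set $H=0$ at the half-integers.

**The election.** For each site $t$, create two *heavy* candidates of weight $|H(t)|$, with *times* $t-\frac14$ and $t+\frac14$. Both scores of a heavy candidate equal minus its time. If $H(t)>0$, the earlier one is in camp $P$ and the later one is in camp $Q$. If $H(t)<0$, the camps are exchanged. The other candidates are the following.

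| candidate | camp | weight | inner score | outer score |
|---|---|---|---|---|
| $p_i$ | $P$ | $R$ | $-a_i'$ | $-a_i$ |
| $q_i$ | $Q$ | $R$ | $-b_i'$ | $-b_i$ |
| $z_e,\ e\in E_c$ | $c$ | $1$ | $-t_e$ | $-t_e'$ |

The inner scores are distinct multiples of $1/4$, and so are the outer scores. The *window* of a candidate of this table is the interval between its two sites.

**Cost against the heavy candidates.** Suppose that the heavy candidates are ranked by increasing time, so that the pairs among them cost nothing. The gaps of this ranking are indexed by integers and half-integers $t$. Let $W_c(t)$ be the total weight of the heavy candidates of camp $c$ before $t$. Then $W_P-W_Q=H$.

Consider another candidate, whose score is $-t_P$ against camp $P$ and $-t_Q$ against camp $Q$. When placed in the gap $t$, its cost against the heavy candidates, per unit of its own weight, is

$$|W_P(t)-W_P(t_P)|+|W_Q(t)-W_Q(t_Q)|.$$

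Outside the window, this exceeds its value at the nearest end by at least $R^2-1$. Inside the window, it is a constant minus $H(t)$ if $t_Q<t_P$, which is the case of $p_i$ and of $z_e$ for $e\in E_Q$. It is a constant plus $H(t)$ if $t_P<t_Q$, which is the case of $q_i$ and of $z_e$ for $e\in E_P$.

By the choice of the heights and the nesting of the ports, both ends of the window minimize this cost for $p_i$ and for $z_e$. For $q_i$ the end $b_i$ is optimal, and the end $b_i'$ costs $1$ more per unit of weight. In all cases, every other gap costs at least $R^2-1$ more than the minimum. Let $C_0$ be the weighted sum of these minima.

**The other pairs.** Suppose in addition that every candidate of the table is at an end of its window. Let

$$U_P=\{i\mid p_i\text{ is at }a_i'\},\qquad U_Q=\{i\mid q_i\text{ is at }b_i'\}.$$

The total cost against the heavy candidates is $C_0+R|U_Q|$. For $i<j$, the candidates $p_i,q_i$ beat and precede $p_j,q_j$. Moreover $p_i$ beats $q_i$, and comes after it exactly when $i\in U_P\setminus U_Q$. The pairs among these candidates thus cost $R^2|U_P\setminus U_Q|$.

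Let $e=\{i,j\}\in E_c$ with $i<j$.

- If $c=P$, then $p_k$ beats $z_e$ exactly when $k<i$, and $q_k$ beats it exactly when $k<j$. At $t_e$, the candidate $z_e$ is misordered with $q_i,\dots,q_{j-1}$, and also with $p_i$ if $i\notin U_P$. At $t_e'$ it is misordered with $p_i,\dots,p_{j-1}$, and also with $p_j$ if $j\notin U_P$.
- If $c=Q$, then $p_k$ beats $z_e$ exactly when $k\le j$, and $q_k$ beats it exactly when $k<i$. At $t_e$, the candidate $z_e$ is misordered with $p_{i+1},\dots,p_j$, and also with $q_i$ if $i\notin U_Q$. At $t_e'$ it is misordered with $q_i,\dots,q_{j-1}$, and also with $q_j$ if $j\notin U_Q$.

In both cases these pairs cost $R(j-i)$, plus $R$ if the endpoint chosen by $z_e$ is not in $U_c$. The pairs of edge candidates cost at most $|E|^2$.

**The optimum.** Put $C=C_0+R\sum_{\{i,j\}\in E}|j-i|$. Taking $U_P=U_Q$ equal to a minimum cover, and placing each $z_e$ at a covered endpoint, gives a cost of at most $C+R\tau+|E|^2$.

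A ranking that misorders two heavy candidates costs at least $(R^2-1)^2$, whereas $C_0$ is at most $R^3$ times a polynomial in $L$. Suppose next that the heavy candidates are in order, but that some other candidate is away from the ends of its window or that $U_P\not\subset U_Q$. Then the cost is at least $C_0+R^2-1$. We fix $R>|E|^2+1$, polynomial in $L$, so that both bounds exceed $C+RL$.

Every remaining ranking costs at least $C+R(|U_Q|+\nu)$, where $\nu$ is the number of edges not covered by $U_Q$. Since $|U_Q|+\nu\ge\tau$, the optimum is at least $C+R\tau$. A ranking within $1$ of the optimum therefore has a cost in $[C+R\tau,\,C+R(\tau+1))$, which determines $\tau$. □

## 5 Complexity of Kemeny's rule in a regular model

We can now state the main result.

**Theorem 2.** *For every regular model $f$, exactly one of the following holds.*

1. *There is a function $u$ with $\operatorname{sign}f(\theta,\theta')=\operatorname{sign}(u(\theta)-u(\theta'))$ for all $\theta,\theta'$. In this case the Kemeny and Slater consensuses of any instance are the rankings by nonincreasing $u$, and one is found with $O(n\log n)$ majority comparisons.*
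2. *The model has a Condorcet cycle. In this case, deciding whether a given candidate of an instance is a Kemeny winner is $\Theta_2^p$-hard. For every fixed $\varepsilon>0$, finding a ranking with excess cost at most $n^{2-\varepsilon}$ is NP-hard, both for Kemeny's rule and for Slater's rule.*

*Proof.* If $u$ exists there is no cycle, and for both rules the rankings of cost zero are those by nonincreasing $u$.

Otherwise, theorem 1 gives a transversal tie, so proposition 1 applies. Consider two candidates of camp $P$ with scores $(\ell,m)=(1,-1)$ and $(0,1)$, and one of camp $Q$ with scores $(0,0)$. They form a cycle with margins $1$. Proposition 1 with $\eta=1/2$ turns it into a Condorcet cycle of $f$.

Given a two-page graph, build the election of proposition 2, and let $W$ be its total weight. Apply proposition 1 with $\eta=1/(4W^2)$, and put $M_{ij}=f(\theta_i,\theta_j)$. Repeating each $\theta_i$ exactly $kw_i$ times gives an instance with $n=kW$ candidates.

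For the winner problem take $k=1$. By (1), the functions $\mathcal R_{M,w}/\delta$ and $\mathcal R_{g,w}$ differ by at most $1/8$. Every minimizer of the first is thus within $1/4$ of the minimum of the second. By lemma 1 and proposition 2, a copy of $p_1$ is a Kemeny winner if and only if vertex $1$ belongs to some minimum cover. Lemma 2 gives the $\Theta_2^p$-hardness.

For the approximation problem take $k$ of polynomial size with $k^\varepsilon\ge4W^2/\delta$. Let $\sigma$ have excess cost at most $n^{2-\varepsilon}$. By (1), its excess cost for the matrix $g^{kw}$ is at most

$$n^{2-\varepsilon}/\delta+\eta n^2=k^2W^2\big(n^{-\varepsilon}/\delta+\eta\big)\le k^2/2 .$$

Since $\mathcal R_{g,kw}=k^2\mathcal R_{g,w}$, lemma 1 turns $\sigma$ into a ranking within $1/2$ of the minimum of $\mathcal R_{g,w}$. This ranking reveals a minimum vertex cover.

For Slater's rule, use the election of proposition 3 and $\eta=1/8$. Then $\operatorname{sign}M=\operatorname{sign}g$. With $k^\varepsilon\ge W^2$, an excess cost of $n^{2-\varepsilon}$ is at most $k^2$. Lemma 1 and proposition 3 then give $\tau$. □

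*Remark 2.* In the first case, the Borda Count is optimal on all instances if and only if $f(\theta,\theta')>0$ implies $f(\theta,\theta'')\ge f(\theta',\theta'')$ for all $\theta''$. This is a form of strong stochastic transitivity, and its sufficiency is well known (see [12]): summing over $\theta''$ shows that the Borda scores respect every strict majority. If it fails, it fails at rational points by continuity. The Borda Count then puts $\theta'$ before $\theta$ as soon as the instance contains enough copies of $\theta''$.

The hardness is not due to the use of exact margins.

**Corollary 1.** *Let $f$ be a regular model with a Condorcet cycle, and let $\gamma>0$. Suppose that the margins of each instance are those of a distribution on rankings that can be sampled in polynomial time, up to negligible error. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time algorithm returns a Kemeny consensus of $\lceil n^\gamma\rceil$ independent ballots with probability at least $2/3$ on every instance.*

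*Proof.* By Hoeffding's inequality and a union bound, all the empirical margins are within $n^{-\gamma/3}$ of the true ones with probability $1-o(1)$. By (1), an empirical consensus then has excess cost at most $n^{2-\gamma/3}$. Theorem 2 applies with $\varepsilon=\gamma/3$. □

To classify a given regular model, it now suffices to test it for transitivity. We do so for three standard families. The criterion found for the first one is a special case of Tversky's analysis of additive difference models [19].

**Corollary 2.** *The following models are regular, and fall in the indicated case of theorem 2.*

1. *A mixture of $k$ Plackett–Luce populations with fixed positive rational weights $\omega_1,\dots,\omega_k$, for which $f(\theta,\theta')=\sum_j\omega_j\tanh((\theta_j-\theta_j')/2)$ on $\mathbb R^k$, is in the first case if $k=1$, or if $k=2$ and $\omega_1=\omega_2$. It is in the second case otherwise.*
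2. *The model with independent random utilities $s+xZ$, where $x>0$, is in the first case if $Z$ is standard Gaussian. It is in the second case if $Z$ is standard Gumbel, as in [3].*
3. *The multidimensional rating model $f=\tanh(s-s'+x^\top Ax')$ (see [1]) is in the second case for every nonzero rational skew-symmetric matrix $A$.*

*Proof.* In the first family we use the coordinates $s=\theta_1$ and $x_j=\theta_j-\theta_1$ for $j>1$. Regularity is then immediate for the first and third families. For the second,

$$f=2\,\mathbb E F\big((s-s'+xZ)/x'\big)-1,$$

where $F$ is the distribution function of $Z$. Regularity follows by differentiation under the expectation and numerical integration, since $F'>0$, the derivatives of $F$ are bounded and the tails of $Z$ decay at least exponentially.

*First family.* In the two stated cases, $u(\theta)=\sum_j\theta_j$ is a utility. Conversely, suppose that a utility exists. Ties are then transitive, and $f$ is translation invariant, so $f(z,0)=0$ implies $f(Nz,0)=0$ for all integers $N\ge1$. Letting $N\to\infty$ gives $\sum_j\omega_j\operatorname{sign}z_j=0$. There are small solutions $z$ supported on any two coordinates, with opposite signs, so all the weights are equal. If $k\ge3$, there is also a small solution supported on three coordinates with signs $(+,-,-)$, which is a contradiction.

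*Second family.* In the Gaussian case $u=s$ is a utility. Suppose that a utility exists in the Gumbel case. By translation invariance in $s$ and transitivity of ties, there is a $C^1$ function $v$ such that ties are given by $s+v(x)=s'+v(x')$. Scale invariance gives $v(ax)-v(ax')=a(v(x)-v(x'))$ for $a>0$, so $v'$ is a constant $c$. The points $(-cx,x)$ and $(-c,1)$ are thus tied, which means that

$$\mathbb E F\big(c+x(Z-c)\big)=1/2\qquad\text{for all }x>0.$$

Taking the value and the derivative at $x=0$, we get $F(c)=1/2$ and $\mathbb EZ=c$. This is impossible, because the Gumbel median $0.366\ldots$ differs from the mean $0.577\ldots$

*Third family.* Choose $x_1,x_2$ with $x_1^\top Ax_2>0$, and let $x_3=-x_1-x_2$. The points $(0,x_1),(0,x_2),(0,x_3)$ form a Condorcet cycle. □

## 6 Conclusion

The bound of [18] shows that the cost of the Borda Count degrades continuously with the amount of pairwise inconsistency. We have shown that, in regular models, the worst-case complexity of Kemeny's rule changes abruptly. One Condorcet cycle, however weak, forces a transversal tie, and a transversal tie contains every two-camp election. The hard instances have their candidates gathered near two points, so the result is compatible with good performance on typical data. It also leaves open the models without a quality parameter and those that are not smooth, such as deterministic spatial voting with a fixed electorate.

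## References

[1] D. Balduzzi, K. Tuyls, J. Perolat, and T. Graepel. Re-evaluating evaluation. In *Advances in Neural Information Processing Systems 31*, 2018.

[2] J. Bartholdi, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165, 1989.

[3] C. R. Bhat. A heteroscedastic extreme value model of intercity travel mode choice. *Transportation Research Part B*, 29(6):471–483, 1995.

[4] V. Conitzer. Computing Slater rankings using similarities among candidates. In *Proceedings of AAAI*, 2006.

[5] E. Di Giacomo, W. Didimo, G. Liotta, and S. K. Wismath. Curve-constrained drawings of planar graphs. *Computational Geometry*, 30(1):1–23, 2005.

[6] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. In *Proceedings of WWW*, pages 613–622, 2001.

[7] B. Escoffier, O. Spanjaard, and M. Tydrichová. Weighted majority tournaments and Kemeny ranking with 2-dimensional Euclidean preferences. *Discrete Applied Mathematics*, 318, 2022.

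[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[9] E. Hemaspaandra, H. Spakowski, and J. Vogel. The complexity of Kemeny elections. *Theoretical Computer Science*, 349(3):382–391, 2005.

[10] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1):203–244, 2011.

[11] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proceedings of STOC*, 2007.

[12] A. Korba, S. Clémençon, and E. Sibony. A learning theory of ranking aggregation. In *Proceedings of AISTATS*, 2017.

[13] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[14] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[15] D. G. Saari and V. R. Merlin. A geometric examination of Kemeny's rule. *Social Choice and Welfare*, 17(3):403–438, 2000.

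[16] P. A. Samuelson. The problem of integrability in utility theory. *Economica*, 17:355–385, 1950.

[17] W. J. Shafer. The nontransitive consumer. *Econometrica*, 42(5):913–919, 1974.

[18] E. Sibony. Borda count approximation of Kemeny's rule and pairwise voting inconsistencies. 2014.

[19] A. Tversky. Intransitivity of preferences. *Psychological Review*, 76(1):31–48, 1969.

[20] L. Xia and W. Zheng. The smoothed complexity of computing Kemeny and Slater rankings. In *Proceedings of AAAI*, 2021.

[21] W. S. Zwicker. Cycles and intractability in a large class of aggregation rules. *Journal of Artificial Intelligence Research*, 61:407–431, 2018.
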